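# Learning Using Random Examples and Arbitrary Binary Valued Queries: The Role of VC Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** A passive PAC learner needs $\Theta((d+\log(1/\delta))/\epsilon)$ random examples for a concept class of VC dimension $d$. Kulkarni, Mitter and Tsitsiklis asked how many of these examples can be spared if the learner may also ask arbitrary yes/no questions. We relate the answer to the VC density $\alpha$, the exponent of the metric entropy of the class. For every infinite class, a proper learner asking any bounded number of questions about the target still needs $\Omega((\alpha+\log(1/\delta))/\epsilon)$ examples. For every class with $k$ real degrees of freedom that is semialgebraic, or definable in an o-minimal structure, $O((k+\log(1/\delta))/\epsilon)$ unlabeled examples and logarithmically many questions suffice, however large the VC dimension. If distinct concepts of such a class differ on a set with interior, then $\alpha=k$ and this number of examples is optimal for every kind of learner. The constants in these bounds are absolute. For ReLU networks with $W$ parameters and $L\le W^{0.99}$ layers, the optimal worst-case total of examples and questions is $\Theta(W/\epsilon+WL\log W)$, against $\Theta((WL\log W)/\epsilon)$ for passive learning.

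**Keywords:** PAC learning, queries, oracles, VC density, o-minimality, neural networks

## 1. Introduction

In the PAC model (Valiant, 1984; Blumer et al., 1989), a learner sees labeled examples drawn from an unknown distribution. It must find, with confidence $1-\delta$, a hypothesis whose error under that distribution is at most $\epsilon$. For a concept class of VC dimension $d$, the number of examples required is $\Theta((d+\log(1/\delta))/\epsilon)$ (Ehrenfeucht et al., 1989; Hanneke, 2016).

It is much less clear how many examples are required once the learner can also consult an oracle (Angluin, 1988). To treat all binary valued oracles at once, Kulkarni, Mitter and Tsitsiklis (1993) allowed arbitrary yes/no questions. They showed that when the distribution is known, the number of questions needed is the metric entropy of the class. When it is unknown, questions alone can learn only finite classes, so some random examples are necessary. They left open how far questions reduce the number of examples, and conjectured that for a dense-in-itself class only a constant factor can be saved.

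Earlier work describes the dependence on $\epsilon$ but not the dependence on the class. Eisenberg and Rivest (1990) proved that dense-in-itself classes require $\Omega(\log(1/\delta)/\epsilon)$ examples in the presence of membership queries. The total number of examples and queries is known to be $\Omega(d)$ (Kulkarni et al., 1993; Turán, 1993; see also Hanneke et al., 2026). In the closely related setting of private learning with public data, Alon et al. (2019) showed that $\Omega(1/\epsilon)$ public examples are needed for classes of infinite Littlestone dimension, and that $O((d/\epsilon)\log(1/\epsilon))$ suffice. Work on enriched queries (Kane et al., 2017; Kontonis et al., 2024) is mainly concerned with the number of queries needed to label a given pool. None of these results says whether an oracle can remove the factor $d$ from $d/\epsilon$.

In this article we show that part of this factor can be removed and part cannot. The part that cannot is measured by the VC density $\alpha\le d$. For every infinite class, a proper learner needs $\Omega((\alpha+\log(1/\delta))/\epsilon)$ examples, whatever binary valued oracle for the target it uses. For geometric classes we prove a matching upper bound, and $\alpha$ is then simply the number of real degrees of freedom. Counting parameters gives the wrong sample complexity for passive learning, but it gives the right one when questions are allowed. In particular, the number of examples needed for a neural network no longer grows with its depth. VC density has been used before in passive bounds (Usvyatsov, 2019), but there the constants necessarily depend on the class.

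Section 2 contains the definitions. Section 3 proves the lower bound for arbitrary classes, using linear algebra and a Ramsey-type argument. The conjecture of Kulkarni et al. follows from it. Section 4 determines the number of examples for classes with real parameters. Section 5 treats ReLU networks, for which we also determine the total number of examples and questions. Section 6 describes what remains open.

## 2. Definitions of learning with examples and queries

A concept class $C$ is a collection of subsets of an instance space $X$, and we identify sets with their indicator functions. Its VC dimension $d$ is assumed finite, since otherwise no bounded number of examples and questions suffices. Throughout, $0<\epsilon\le 1/10$ and $0<\delta\le 1/4$. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless marked with a subscript. Our lower bounds use only finitely supported distributions, and our upper bounds hold for all Borel distributions.

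**Definition 1 (Learner with Examples and Queries)** *An* $(m,q)$-learner *receives $m$ independent examples $(x,c(x))$, where $x$ is drawn from $P$ and both $c\in C$ and $P$ are unknown. It may toss coins, asks at most $q$ adaptively chosen questions, and outputs a member $h$ of a hypothesis class $H$. A* concept question *asks whether $c$ belongs to a specified subset of $C$. An* unrestricted question *asks whether $(c,P)$ belongs to a specified set of pairs. The learner* $(\epsilon,\delta)$-learns *$C$ if, for all $c$ and $P$, the probability that $P(h\Delta c)>\epsilon$ is at most $\delta$. It is* proper *if $H=C$.*

Membership queries, comparison queries and all other binary valued oracles for the target are concept questions. Kulkarni et al. (1993) consider proper learners with unrestricted questions. Once the examples and the coins are fixed, a learner has at most $2^q$ possible outputs. We call these its *list*.

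**Definition 2 (VC Density)** *Let $\Pi_C(n)$ be the largest number of distinct restrictions of concepts in $C$ to a set of at most $n$ points. The* VC density *of $C$ is*
$$\alpha=\limsup_{n\to\infty}\frac{\log \Pi_C(n)}{\log n}.$$

Always $\alpha\le d$. If $C$ is infinite then $\alpha\ge1$, because any $n$ concepts are distinguished by $n-1$ points. The VC density is also the exponent with which the covering number $\sup_P N(\epsilon,C,P)$ grows in $1/\epsilon$ (Dudley, 1978; Assouad, 1983). By theorem 3 of Kulkarni et al. (1993), it therefore governs the number of questions needed by a learner that is told $P$.

Let $B(m,p,s)$ denote the probability of at most $s$ successes in $m$ independent trials with success probability $p$. All our bounds are first obtained in terms of $B$.

**Lemma 1** *Let $r,\ell\ge1$.*

*(a) If $B(m,5\epsilon,r/2)\le2\delta$, then $m\ge\max(r,\ln(1/\delta))/(20\epsilon)$.*

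*(b) If $m\ge(2\ell+8\ln(1/\delta))/\epsilon$, then $B(m,\epsilon,\ell)\le\delta$.*

**Proof:** In (a), Markov's inequality gives $1/2\ge 1-10\epsilon m/r$. Also $\sqrt\delta\ge2\delta\ge(1-5\epsilon)^m\ge e^{-10\epsilon m}$. In (b), $\ell$ is at most half the mean, so the Chernoff bound gives $B(m,\epsilon,\ell)\le e^{-m\epsilon/8}$. ■

## 3. Lower bounds for an arbitrary concept class

The usual lower bound for passive learning places the distribution on a fixed shattered set. This is useless here, because $d$ questions reveal all the labels on that set. We will instead fix the target and hide the support of the distribution. This requires pairs of points that the target separates but the learner cannot tell apart. The next lemma supplies them.

**Lemma 2** *Let $r\ge1$ be an integer with $2(r-1)<\alpha$, and let $X^r$ be colored with finitely many colors. Then there are a concept $c\in C$ and points $x_i^0,x_i^1$ $(1\le i\le r)$ such that $c(x_i^0)=0$ and $c(x_i^1)=1$ for every $i$, and all $2^r$ tuples $(x_1^{b_1},\dots,x_r^{b_r})$ have the same color.*

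**Proof:** Fix $\beta$ with $2(r-1)<\beta<\alpha$. For arbitrarily large $n$ there is a set of $n$ points, which we name $1,\dots,n$, on which $C$ has a set $F$ of at least $n^\beta$ restrictions.

We use the standard monomials of $F$ (see Anstee et al., 2002). For $A\subseteq\{1,\dots,n\}$, define a function on $F$ by $f_A(c)=\prod_{i\in A}c(i)$, and put $w(A)=\sum_{i\in A}2^i$. Call $A$ *standard* if $f_A$ is not a real linear combination of the $f_{A'}$ with $w(A')<w(A)$. The $f_A$ span all functions on $F$, so the standard ones form a basis. Hence there are exactly $|F|$ standard sets.

Every subset $A_0$ of a standard set $A$ is standard. Indeed, multiplying an expression for $f_{A_0}$ in lighter monomials by $f_{A\setminus A_0}$ would give such an expression for $f_A$. The subsets of a standard set $A$ thus give $2^{|A|}$ independent functions of the restriction to $A$. So $A$ is shattered, and $|A|\le d$.

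Write each standard set as an increasing sequence. Classify these sequences by their length and by the ordered list of colors of their subsequences of length $r$. The number of classes is bounded independently of $n$. Some class $T\subseteq\{1,\dots,n\}^p$, with $p\le d$, therefore has at least $\kappa n^\beta$ members, where $\kappa>0$ does not depend on $n$.

We now apply Natarajan's lemma (Natarajan, 1989; Haussler & Long, 1995). It states that if $T\subseteq\{1,\dots,n\}^p$ and
$$|T|>\sum_{i<r}\binom pi\binom n2^i,$$
then the projection of $T$ onto some $r$ coordinates contains a product $\{y_1,y_1'\}\times\dots\times\{y_r,y_r'\}$ with $y_i\ne y_i'$. The sum is at most $2^dn^{2(r-1)}$, so the lemma applies for large $n$.

By the choice of $T$, the $2^r$ tuples in this product have the same color. They are increasing sequences, so they represent $2^r$ distinct sets. Each is a subset of a standard set and is therefore standard. Consequently
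$$\prod_{i=1}^r\bigl(c(y_i)-c(y_i')\bigr)$$
is a nontrivial linear combination of basis functions, and is nonzero for some $c$. This concept separates every pair, and we name the points of each pair by their labels. ■

The next lemma turns a learner into a finite coloring.

**Lemma 3** *Suppose an $(m,q)$-learner is deterministic or has a hypothesis class of finite VC dimension. For every $\eta>0$ there is a finite $K$ with the following property. For each labeled sample, $X$ can be partitioned into at most $K$ parts so that, for any $x,y$ in the same part, the probability over the coins that some hypothesis in the list separates $x$ from $y$ is at most $\eta$.*

**Proof:** For a deterministic learner, take the atoms of the Boolean algebra generated by the list. Otherwise, pad the list with repetitions to length $2^q$, and let $\nu$ be the distribution of a uniformly chosen entry of this random list. The sets $H_x=\{h\in H:x\in h\}$ form a class of finite VC dimension (Assouad, 1983). By Dudley (1978), such a class is covered by $K$ balls of radius $\eta2^{-q-1}$ in the pseudo-metric $\nu(H_x\Delta H_y)$, with $K$ independent of $\nu$. Assign each $x$ to one ball containing $H_x$. The probability in question is at most $2^q\nu(H_x\Delta H_y)\le\eta$. ■

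**Theorem 1** *Let $C$ be an infinite class of VC density $\alpha$, and let $q$ be any finite number. Suppose $C$ is $(\epsilon,\delta)$-learned by an $(m,q)$-learner that is deterministic or has a hypothesis class of finite VC dimension, as every proper learner does.*

*(a) If the learner asks concept questions, then*
$$m\ge\frac{\max(\alpha/2,\ \ln(1/\delta))}{20\epsilon}.$$

*(b) If it asks unrestricted questions, the same bound holds with $\sqrt{\alpha/2}$ in place of $\alpha/2$.*

**Proof:** Let $r=\lceil\alpha/2\rceil$. Fix $\eta>0$ and a point $z_0\in X$, and number the parts of each partition in lemma 3. Color $(z_1,\dots,z_r)\in X^r$ as follows. For every index sequence $(j_1,\dots,j_m)\in\{0,\dots,r\}^m$ and every label sequence $(a_1,\dots,a_m)$, record which parts contain $z_1,\dots,z_r$ in the partition attached to the sample $((z_{j_1},a_1),\dots,(z_{j_m},a_m))$. For samples that no concept realizes, use the trivial partition. There are finitely many colors. Let $c$ and $x_i^0,x_i^1$ be given by lemma 2, and take $c$ as the target.

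In both parts of the proof, a draw gives $z_0$ with probability $1-5\epsilon$. Otherwise it picks an index $i\in\{1,\dots,r\}$ uniformly and gives a point of the $i$th pair. Call a pair *missed* if its index is never picked.

Suppose no pair has supplied both of its points, and let the $i$th pair be missed. The sample can then be formed, with the same index sequence, from either of two tuples $(x_1^{b_1},\dots,x_r^{b_r})$ that differ only in position $i$. These tuples have the same color, so $x_i^0$ and $x_i^1$ lie in the same part. Hence, with probability at least $1-r\eta$ over the coins,
$$\text{every hypothesis in the list is constant on every missed pair.}\tag{1}$$

(a) Choose $b\in\{0,1\}^r$ uniformly, and let $P_b$ be the distribution in which the $i$th pair always supplies $x_i^{b_i}$. Condition on the index sequence, the bits $b_i$ of the picked indices, and the coins. These determine the sample. They also determine the output $h$, since $c$ is fixed and the questions concern only $c$. The bits of the missed pairs are still independent and uniform.

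If (1) holds, the events $h(x_i^{b_i})\ne b_i$ for the missed pairs are therefore independent, each with probability $1/2$. At least half of them occur with probability at least $1/2$. If at most $r/2$ draws picked a pair, then at least $r/2$ pairs are missed, and the error is then at least $(5\epsilon/r)(r/4)>\epsilon$. Averaging over $b$ gives
$$\delta\ge\tfrac12(1-r\eta)\,B(m,5\epsilon,r/2).$$
Let $\eta\to0$ and apply lemma 1(a).

(b) Let each pair supply its two points with equal probability. Consider the event that at most $r/2$ draws pick a pair and no pair supplies both points. If this event and (1) hold, every hypothesis in the list errs on one point of each missed pair. Its error is then at least $(r/2)(5\epsilon/2r)>\epsilon$. Since $\eta$ is arbitrary, the event has probability at most $\delta$.

Put $\mu=5\epsilon m$. By Markov's inequality and a union bound over pairs of draws, the event has probability at least $1-2\mu/r-\mu^2/(4r)$. This exceeds $1/4$ if $\mu\le\sqrt r/4$, so $m>\sqrt r/(20\epsilon)$. The event also has probability at least $(1-5\epsilon)^m\ge e^{-10\epsilon m}$, which gives the other term. ■

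Part (b) extends the bound of Eisenberg and Rivest to arbitrary questions and to all infinite classes. Compared with the passive upper bound, it shows that questions save only a factor independent of $\epsilon$ and $\delta$, as Kulkarni et al. conjectured.

Part (a) bounds the factor saved by any oracle for the target by $O(d/\alpha)$. This is an absolute constant for the sets of size at most $d$ in an infinite domain, and for hyperplanes over any infinite field, since in both cases $\alpha=d$.

The assumption on the learner cannot be dropped. With both coins and arbitrary hypotheses, sets of at most $d$ integers can be learned from no examples, by hashing the integers into buckets and asking which buckets are occupied (compare Beimel et al., 2013).

## 4. Concept classes with real parameters

We now turn to geometric classes. For these we prove a lower bound with no assumption on the learner, and a matching upper bound. The lower bound rests on the following configuration.

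**Definition 3 (Independent Thresholds)** *$C$ contains* $k$ thresholds with $D$ digits *if there are points $x_j(s)$, for $1\le j\le k$ and $s\in\{0,\dots,10^D\}$, and bits $b_j$, with the following property. For every $\tau\in\{0,\dots,10^D-1\}^k$, some $c_\tau\in C$ gives $x_j(s)$ the label $b_j$ when $s\le\tau_j$ and the label $1-b_j$ when $s>\tau_j$.*

For one threshold and no examples, the difficulty is that of the greater-than problem in one-way communication (see Feldman & Xiao, 2015). The next theorem treats $k$ thresholds in the presence of examples.

**Theorem 2** *Suppose $C$ contains $k$ thresholds with $D$ digits. Every $(m,q)$-learner that $(\epsilon,\delta)$-learns $C$, even with coins, unrestricted questions and arbitrary hypotheses, satisfies*
$$\delta\ge B(m,5\epsilon,k/2)-2^qe^{-kD/400}.$$

**Proof:** Choose $\tau$ uniformly and take $c_\tau$ as the target. For $1\le\ell\le D$, the first $\ell$ of the $D$ decimal digits of $\tau_j$ confine it to an interval $[s,s+10^{D-\ell})$. Call $x_j(s)$ and $x_j(s+10^{D-\ell})$ the pair $(j,\ell)$. Their labels are $b_j$ and $1-b_j$. A draw from $P_\tau$ gives $x_1(0)$ with probability $1-5\epsilon$. Otherwise it picks $j$, $\ell$ and one member of the pair $(j,\ell)$, all uniformly.

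Condition on the choices made in the $m$ draws, on $\tau_j$ for every $j$ that was picked, and on the coins. This fixes the list, while the remaining $\tau_j$ stay independent and uniform. With probability at least $B(m,5\epsilon,k/2)$, there are $\lceil k/2\rceil$ indices that were never picked. Reveal the digits of these $\tau_j$ one at a time, most significant first. There are $T=\lceil k/2\rceil D$ of them.

Fix $h$ in the list, and let $Y_{j\ell}\in\{0,1,2\}$ be its number of errors on the pair $(j,\ell)$. Given the earlier digits, this pair is uniform among ten consecutive pairs $(y_0,y_1),\dots,(y_9,y_{10})$. If $b_j=0$, the conditional mean of $Y_{j\ell}$ is
$$\frac1{10}\sum_{i=0}^9\bigl(h(y_i)+1-h(y_{i+1})\bigr)=1+\frac{h(y_0)-h(y_{10})}{10}\ge0.9,$$
and the case $b_j=1$ is symmetric. By the Azuma–Hoeffding inequality,
$$\Pr\Bigl(\sum Y_{j\ell}\le0.8T\Bigr)\le e^{-T/200}\le e^{-kD/400}.$$
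Outside this event, the error of $h$ exceeds $(5\epsilon/2kD)(0.4kD)=\epsilon$. A union bound over the list completes the proof. ■

About $3.33kD$ questions would identify $\tau$ outright. Yet as long as $q\le kD/400-\log_2(1/\delta)$, lemma 1(a) shows that $\Omega((k+\log(1/\delta))/\epsilon)$ examples remain necessary. The obstruction is thus already present at finite precision.

Fix an o-minimal expansion of the real field. Examples are the semialgebraic sets, and the sets definable using also the exponential function (Wilkie, 1996). We use the following standard facts (van den Dries, 1998).

- In a definable family of subsets of $\mathbf R$, each member is a union of a bounded number of points and intervals.
- Definable sets admit decompositions into finitely many $C^1$ cells, and a cell of dimension $j$ is definably homeomorphic to $\mathbf R^j$. In particular, definable maps are Borel.
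- The boundary of a definable subset of $\mathbf R^p$ has dimension less than $p$, and dimension is additive over fibers.
- Elements of definable families of nonempty sets, and representatives of definable equivalence relations, can be chosen definably.

**Definition 4 (Tame Class)** *A class $C=\{c_\theta:\theta\in\Theta\}$ of subsets of $\mathbf R^n$ is* tame *if $\Theta$ and $\{(\theta,x):x\in c_\theta\}$ are definable. Its* dimension *is the dimension of $\Theta$ after one parameter has been chosen definably for each concept. The class is* solid *if the symmetric difference of any two distinct concepts has nonempty interior.*

The dimension is at most the number of real parameters. Any fixed feedforward network with piecewise polynomial, sigmoid or softmax units gives a tame class. Open halfspaces, balls, boxes and convex polytopes with a bounded number of facets give solid tame classes.

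**Lemma 4** *A solid tame class of dimension $k\ge1$ contains $k$ thresholds with $D$ digits for every $D$.*

**Proof:** Passing to a cell of dimension $k$, assume that the concepts are parametrized injectively by $\mathbf R^k$. Let $E=\{(\theta,x):x\in c_\theta\}$. Its boundary $\partial E$ has dimension less than $k+n$. So the $\theta$ over which the fiber of $\partial E$ has interior form a set of dimension less than $k$. We work in an open set of parameters that avoids them.

A *wall* over an open set $A$ of parameters consists of an open interval $I$, a definable $C^1$ function $g:A\to I$, a line $s\mapsto a+se$ in $\mathbf R^n$, and a bit $b$. We require, for $\theta\in A$ and $s\in I$, that $c_\theta(a+se)=b$ if $s<g(\theta)$ and $c_\theta(a+se)=1-b$ if $s>g(\theta)$. We show by induction on $\rho\le k$ that some nonempty open set carries $\rho$ walls with linearly independent gradients.

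Suppose we have $\rho<k$ such walls. After shrinking $A$ and changing coordinates definably, $A$ is a box and their functions are $\theta_1,\dots,\theta_\rho$. Write $\theta=(u,t)$, where $t$ is the last coordinate. Take a $C^1$ cell decomposition of $A\times\mathbf R^n$ compatible with $E$, with the coordinates in the order $(u,x,t)$. Over each open cell of $(u,x)$-space, graphs of $C^1$ functions cut the range of $t$ into bands, each inside or outside $E$.

Suppose that over each open cell all the bands had the same status. Then $c_{(u,t)}(x)=c_{(u,t')}(x)$ for almost all $(u,x,t,t')$. By Fubini's theorem, two distinct concepts would differ on a null set, contrary to solidity. So some graph $t=\varphi(u,x)$ separates a band inside $E$ from a band outside it.

This graph lies in $\partial E$, so $\varphi(u,\cdot)$ is not constant on any open set. Hence $\partial\varphi/\partial x_i\ne0$ at some point $(u_0,a)$ for some $i$. Near $(u_0,\varphi(u_0,a))$, the implicit function theorem solves $t=\varphi(u,a+se_i)$ as $s=g(u,t)$, with $\partial g/\partial t\ne0$. On a small neighborhood this is a wall, and its gradient is independent of those of $\theta_1,\dots,\theta_\rho$. This completes the induction.

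For $k$ walls with independent gradients, the image of $(g_1,\dots,g_k)$ contains an open box. Choose $10^D+1$ increasing values in its $j$th side, and let the $x_j(s)$ be the corresponding points of the $j$th line. Given $\tau$, choose $\theta$ so that each $g_j(\theta)$ lies strictly between the values numbered $\tau_j$ and $\tau_j+1$. ■

For the upper bound we cannot take a union bound over hypotheses, since this would bring back the VC dimension. We use instead the statistically equivalent blocks of Tukey (1947) and Fraser (1951).

**Lemma 5** *Draw $m\ge\ell$ points independently from a distribution $Q$. At stage $j=1,\dots,\ell$, let a score function $s_j$ be determined measurably by the points selected earlier. Select the not yet selected point $z_j$ of least score, breaking ties by position in the sample. Call a point $z$* exposed *if $s_j(z)<s_j(z_j)$ for some $j$. Then the probability that the exposed points have $Q$-measure greater than $\epsilon$ is at most $B(m,\epsilon,\ell-1)$.*

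**Proof:** Attach independent uniform marks to the points and list the sample in increasing order of marks. This does not change its distribution. Stage $j$ now uses the lexicographic order on (score, mark), in which ties have probability zero. Let $E_j$ be the set of marked points outside $E_1\cup\dots\cup E_{j-1}$ that precede $z_j$ in this order.

Given the first $j-1$ selections, the other $m-j+1$ points form an independent sample from the distribution conditioned to avoid $E_1\cup\dots\cup E_{j-1}$. So the fraction of the remaining mass taken by $E_j$ is distributed as the minimum of $m-j+1$ uniform variables. It follows that the mass of $E_1\cup\dots\cup E_\ell$ is distributed as the $\ell$th smallest of $m$ uniform variables. This exceeds $\epsilon$ with probability $B(m,\epsilon,\ell-1)$. Every exposed point, with any mark, lies in the union. ■

The scores will come from vertical decomposition of the parameter space. This construction is due to Chazelle et al. (1991) and was carried to o-minimal structures by Chernikov et al. (2020). For hyperplanes, Ezra et al. (2017) use the fact that a cell is defined by $2k$ objects. Inferring labels from a cell that contains the target is the idea behind Kane et al. (2017). We need the following sequential form.

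**Lemma 6** *Let $\lambda(\theta,x,w)$ be a definable function with finitely many values, where $\theta\in\mathbf R^k$, $x\in\mathbf R^n$, and $w$ is a tuple of real parameters. There are definable scores $s_j(x)=s_j(x;\theta,w,z_1,\dots,z_{j-1})\in[0,\infty]$ for $1\le j\le2k$, and a definable function $a(\theta,w,z)$ with finitely many values, with the following property. For all $z=(z_1,\dots,z_{2k})\in(\mathbf R^n)^{2k}$, if*
$$a(\theta',w,z)=a(\theta,w,z)\quad\text{and}\quad s_j(x)\ge s_j(z_j)\ \text{ for all } j,$$
*then $\lambda(\theta',x,w)=\lambda(\theta,x,w)$.*

**Proof:** We use induction on $k$, the case $k=0$ being trivial. Write $\theta=(u,t)$ with $t\in\mathbf R$. The *breakpoints* of $x$ over $u$ are the points at which $\lambda(u,\cdot,x,w)$ is not locally constant. Their number is bounded. Let $s_1(x)$ be the distance from $t$ to the nearest breakpoint of $x$ in $(-\infty,t]$. Let $s_2(x)$ be the distance to the nearest one in $[t,\infty)$. The distance is $\infty$ if there is no such breakpoint.

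Let $\lambda'(u,x,(w,z_1,z_2))$ record the numbers of breakpoints of $x$, $z_1$ and $z_2$ over $u$, and their relative order, including coincidences. Let it also record the value of $\lambda(u,\cdot,x,w)$ at each of these breakpoints and on each interval they cut out. This function is definable and has finitely many values. The induction hypothesis gives $s_3,\dots,s_{2k}$ and a function $a'$. Let $a$ record $a'$ together with the position of $t$ relative to each breakpoint of $z_1$ and $z_2$.

Suppose $\theta'=(u',t')$ and $x$ satisfy the hypotheses. By induction, $\lambda'$ has the same value at $u'$ as at $u$. Let $p_1\le t$ and $p_2\ge t$ be the breakpoints of $z_1$ and $z_2$ that realize $s_1(z_1)$ and $s_2(z_2)$, or $-\infty$ and $+\infty$ if there are none. Let $p_1',p_2'$ be the breakpoints of the same ranks over $u'$.

If $t=p_i$, then $t'=p_i'$, and the value of $\lambda$ at this point is recorded by $\lambda'$. Otherwise $p_1<t<p_2$ and $p_1'<t'<p_2'$. The inequalities for $s_1$ and $s_2$ say that $x$ has no breakpoint in $(p_1,p_2)$ over $u$. So it has none in $(p_1',p_2')$ over $u'$, and the constant value of $\lambda$ on this interval is again recorded by $\lambda'$. ■

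**Theorem 3** *Let $C$ be a tame class of dimension $k\ge1$.*

*(a) A deterministic proper learner $(\epsilon,\delta)$-learns $C$ from*
$$m=\left\lceil\frac{4k+8\ln(1/\delta)}{\epsilon}\right\rceil$$
*unlabeled examples and $2k\log_2m+O_C(1)$ concept questions.*

*(b) If $C$ is solid, then $\alpha=k$, and every $(m,q)$-learner that $(\epsilon,\delta)$-learns $C$ satisfies*
$$m\ge\frac{\max(k,\ \ln(1/\delta))}{20\epsilon}.$$
*This holds for every finite $q$, even with coins, unrestricted questions and arbitrary hypotheses.*

**Proof:** (a) By cell decomposition, $C$ is a finite union of classes parametrized definably by $\mathbf R^k$. The learner first asks for one that contains the target. Fix a parameter $\theta$ for each concept in that class, and apply lemma 6 to $\lambda(\theta,x)=c_\theta(x)$.

With the scores taken at the parameter of the target, select $z_1,\dots,z_{2k}$ from the sample as in lemma 5. The selection depends only on the target and the sample. The learner can therefore obtain the positions of the $z_j$ and the value $a(\theta,z)$ by $2k\log_2m+O_C(1)$ concept questions. It outputs $c_{\theta'}$ for a definably chosen $\theta'$ with $a(\theta',z)=a(\theta,z)$. By lemma 6, this hypothesis errs only on exposed points. By lemmas 5 and 1(b), it fails with probability at most $B(m,\epsilon,2k-1)\le\delta$.

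(b) Apply lemma 4 and theorem 2, let $D\to\infty$, and use lemma 1(a). The thresholds also give $10^{kD}$ restrictions on at most $k(10^D+1)$ points, so $\alpha\ge k$. Conversely, a definable family parametrized by $\mathbf R^k$ has VC density at most $k$ (Johnson & Laskowski, 2010; Aschenbrenner et al., 2016). So does a finite union of such families. ■

For a solid tame class, the number of examples is therefore $\Theta((\alpha+\log(1/\delta))/\epsilon)$, and the questions become negligible in comparison as $\epsilon\to0$. At fixed confidence, the best possible oracle saves a factor $\Theta(d/k)$. For halfspaces, balls and boxes this factor is constant. For intersections of $s\ge2$ halfspaces in $\mathbf R^n$, $n\ge4$, it is $\Theta(\log s)$, because $k=sn$ and $d=\Theta(sn\log s)$ (Csikós et al., 2019).

The saving can be arbitrarily large even with one parameter. Consider
$$c_t=\{x\in\mathbf R^n:x_1+x_2t+\dots+x_nt^{n-1}>0\},\qquad t\in\mathbf R.$$
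By polynomial interpolation, any $n$ of these concepts shatter a set of $\lfloor\log_2n\rfloor$ points. Yet with questions, $O(\log(1/\delta)/\epsilon)$ examples suffice for every $n$. A deterministic learner cannot achieve this by asking its concept questions before seeing the examples, since some sequence of answers leaves infinitely many values of $t$.

## 5. Learning deep networks

Theorem 3 gives no useful control of the term $O_C(1)$. For ReLU networks, a different choice of scores controls the number of questions as well.

Consider a feedforward network with $W\ge2$ parameters and $U\le W$ units in $L$ layers. Each unit has its own bias and may receive connections from the inputs and from earlier layers. Hidden units apply $y\mapsto\max(0,y)$. A concept is the set of inputs on which the output unit has positive net input. Bartlett et al. (2019) showed that the VC dimension is $O(WL\log W)$. They also showed that, when $L$ and $W/L$ exceed an absolute constant, some such networks have VC dimension $\Omega(WL\log(W/L))$.

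**Theorem 4** *For every $m\ge W+4$, the network has a randomized proper learner that uses $m$ unlabeled examples and $O(WL\log W+W\log(m/W))$ concept questions, and whose error exceeds $\epsilon$ with probability at most $B(m,\epsilon,W+3)$.*

**Proof:** We move the target parameter, changing few labels on the way, to a point that the learner can name.

*Polynomials.* Number the units $1,\dots,U$ by layers. The *pattern* of $x$ at $\theta\in\mathbf R^W$ is the set of units with positive net input. Given a set $\pi$ of units, let those in $\pi$ pass on their net input unchanged, and let the others output zero. Let $g_{x,\pi,i}(\theta)$ be the resulting net input of unit $i$, multiplied by $-1$ if $i\notin\pi$. This is a polynomial in $\theta$ of degree at most $L$. If all $U$ of these polynomials are positive at $\theta$, then induction on $i$ shows that $\pi$ is the pattern of $x$ at $\theta$.

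Fix a parameter $\theta^*$ for the target. Let $G_x$ consist of the $U$ polynomials belonging to the pattern of $x$ at $\theta^*$. Any parameter at which all of $G_x$ is positive labels $x$ correctly.

Let $\theta(\eta)$ be obtained from $\theta^*$ by subtracting $\eta^{U+1-i}$ from the bias of unit $i$. This changes the net input of unit $i$ by $-\eta^{U+1-i}$ plus terms of higher order in $\eta$. So for each $x$, all of $G_x$ is positive at $\theta(\eta)$ for all sufficiently small $\eta>0$.

*Equations.* The learner attaches to each example $x$ an independent multiplier $v$, uniform on $[1,2]$. Put
$$K(x,v)=\{(\theta,t)\in\mathbf R^W\times(0,\infty):\ g(\theta)\ge vt\ \text{ for all } g\in G_x\}.$$
An *equation* of the example $(x,v)$ is one of the finitely many equations $g_{x,\pi,i}(\theta)=vt$. With probability one, no $W+2$ equations of distinct examples have a common solution with $t>0$. Indeed, their multipliers would have to lie in the image of a smooth map $(\theta,t)\mapsto(g_1(\theta)/t,\dots,g_{W+2}(\theta)/t)$, and this image is a null set.

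For each set of at most $W+1$ equations, fix a *representative* in each connected component of its solution set in $\mathbf R^W\times(0,\infty)$. Fix also a path within the component from each of its points to the representative. These choices do not involve the target. By semialgebraic triviality (van den Dries, 1998), they can be made semialgebraically in the data, so the scores below are measurable.

*Selection.* We apply lemma 5 to the pairs $(x,v)$. At the first stage, the score is the supremum of those $\eta\le1$ for which $G_x$ is positive throughout $\theta((0,\eta])$. Let $\eta_0>0$ be half the selected score, and put $\theta_0=\theta(\eta_0)$. At the second stage, the score is $\min_{g\in G_x}g(\theta_0)/v$. The selected score $t_0$ is positive, because the selected example was not exposed at the first stage.

Start with $p=(\theta_0,t_0)$ and the empty set of equations. We maintain two properties: $p$ solves the current equations, and $p\in K(x,v)$ for every pair $(x,v)$ not exposed so far. Examples that have not yet been selected are never exposed.

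At each later stage, let $\gamma:[0,1]\to\mathbf R^W\times(0,\infty)$ be the path from $p$ to its representative for the current equations. The score of $(x,v)$ is the largest $\tau$ with $\gamma([0,\tau])\subseteq K(x,v)$, or $-1$ if $p\notin K(x,v)$. Let $\tau\ge0$ be the selected score, and replace $p$ by $\gamma(\tau)$. If $\tau=1$, stop. If $\tau<1$, one of the inequalities of the selected example is tight at the new $p$, and we add the first such equation. Both properties are preserved.

At most $W+1$ equations can be added, so the process stops within $W+4$ stages. Any unused stages are given constant scores. At the end, $p=(\theta',t')$ is a representative, and $\theta'$ labels $x$ correctly whenever $(x,v)$ is not exposed. Lemma 5 gives the stated bound on the failure probability of $c_{\theta'}$.

*Questions.* The learner recovers $p$ from the following four items, each determined by the target, the sample and the multipliers.

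1. The set of at most $W+1$ examples that supplied equations. There are at most $(em/(W+1))^{W+1}$ possibilities.
2. The patterns of these examples at $\theta^*$. Given the patterns in earlier layers, the net inputs in one layer are at most $(W+1)U$ polynomials of degree at most $L$. By Warren (1968), $s\ge W$ such polynomials have $O(sL/W)^W$ sign patterns. Multiplying over layers, as in Bartlett et al. (2019), gives $W^{O(WL)}$ possibilities.
3. The unit that supplied each equation. There are at most $U^{W+1}$ possibilities.
4. The component containing $p$. A real algebraic set given by equations of degree at most $\Delta$ in $N$ variables has at most $\Delta(2\Delta-1)^{N-1}$ components (Milnor, 1964). Expressing $t>0$ as $ty^2=1$ with a new variable $y$ leaves $W^{O(W)}$ possibilities.

Taking logarithms gives the number of questions. ■

**Corollary 1** *Let $\delta=1/4$ and $L_0\le L\le W^{0.99}$, where $L_0$ is a sufficiently large absolute constant. In the worst case over ReLU networks with at most $W$ parameters and $L$ layers, the least number of examples is $\Theta(W/\epsilon)$, and the least total number of examples and questions is*
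$$\Theta\left(\frac W\epsilon+WL\log W\right).$$
*One learner attains both bounds.*

**Proof:** The upper bounds follow from theorem 4 and lemma 1(b). For the lower bounds, take a network of Bartlett et al. with at most $W/2$ parameters and VC dimension $d=\Omega(WL\log W)$. Connect $\lfloor W/2\rfloor$ new inputs to its output unit. The class now contains the halfspaces $\sum_jx_j/t_j>1$ in the new inputs. These give $\lfloor W/2\rfloor$ thresholds on the coordinate axes, with any number of digits. By theorem 2, $m=\Omega(W/\epsilon)$.

For the second term we use the counting argument of Kulkarni et al. (1993). Let $P$ be uniform on $d$ shattered points, and label them uniformly at random. Given the unlabeled sample and the coins, the learner has at most $2^{m+q}$ possible outputs. Each is within distance $1/10$ of at most a fraction $2^{-d/2}$ of the labelings. Hence $m+q\ge d/2-1$. ■

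A passive learner needs $\Theta((WL\log W)/\epsilon)$ examples for these networks. With questions, the cost of depth is paid once and is no longer multiplied by $1/\epsilon$.

## 6. Discussion

We have studied how many random examples remain necessary when the learner may ask arbitrary yes/no questions. For every infinite class, the VC density is a lower bound on the coefficient of $1/\epsilon$ for proper learners, whatever binary valued oracle for the target is used. For solid tame classes it is the correct coefficient up to an absolute constant. The exponent that governs the number of questions when the distribution is known thus also governs the number of examples when it is not. The conjecture of Kulkarni et al. holds for each fixed class, but its constant factor can be arbitrarily large for natural families such as polytopes and deep networks.

The upper bounds have two further consequences. First, the learner of theorem 3 can be made to abstain instead of erring. If it predicts only where all $\theta'$ consistent with the answers agree, it is never wrong, and it abstains only on exposed points. Second, the lists in theorems 3 and 4 are built from unlabeled examples. They can therefore replace the covers in the semi-private algorithm of Alon et al. (2019). For tame classes, at fixed confidence, this reduces the number of public examples from $O((d/\epsilon)\log(1/\epsilon))$ to $O(k/\epsilon)$.

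Two gaps remain. For classes that are not solid and tame, we have not determined the coefficient of $1/\epsilon$, and we do not claim that the VC density is always attained. Also, for arbitrary classes and unrestricted questions, theorem 1 gives only $\sqrt\alpha$. The loss arises because a sample may contain both points of one pair, and these could tell the learner how to separate the other pairs. It would be interesting to know whether questions about the distribution can really exploit this. For solid tame classes, theorem 3 shows that they cannot. Finally, our results concern information only, and we have not considered the computation needed to answer the questions.
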